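# Testing a Lasso-Selected Model by Random Projection: A Sharp Validity Threshold for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The random projection F-test for a block of regression coefficients assumes that the block is fixed in advance, yet it has been applied to the covariates that the lasso discards on the same data. We determine the cost of this reuse for Gaussian covariates and a class of convex selection rules that includes the lasso with a nonrandom penalty. Let $p\ge 2n$, and let the projection dimension satisfy $k/n\to\rho\in(0,1)$. Consider selected models of size at most $s=o(n)$ whose omitted covariates have conditional effective rank at least $r$, where $r\le p/2$. We prove that the largest probability of a false rejection at nominal level $\alpha$ is

$$\Phi\Big(-z_\alpha+\sqrt{2(1-\rho)k}\;\frac{s\log(ep/s)}{\max(k,r)}\Big)+o(1).$$

The upper bound holds for any nonzero error vector independent of the design, and the lasso attains it on nearly collinear designs. The unadjusted test is therefore uniformly asymptotically valid if and only if $s\log(ep/s)=o(\sqrt n+r/\sqrt n)$. Under normal errors and further rate conditions, selection also leaves the asymptotic power formula unchanged. Outside the convex class, the false rejection probability can tend to one well inside this range.

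*Key words and phrases:* Effective rank, F-test, lasso, optimal transport, post-selection inference, random projection.

## 1. Introduction

An analysis of high-dimensional data often selects a few covariates and then asks whether any signal remains in the others. The second step is difficult for two reasons. The omitted covariates outnumber the observations, and the hypothesis has been chosen using the data that will test it.

Consider the linear model

$$y=X\beta+\epsilon, \tag{1.1}$$

where $X$ is an $n\times p$ matrix with $p>n$. For $S\subset\{1,\dots,p\}$, we are interested in

$$H_{0,S}:\beta_{S^c}=0\quad\text{versus}\quad H_{1,S}:\beta_{S^c}\ne0. \tag{1.2}$$

Random projection addresses the first difficulty. Lopes, Jacob and Wainwright (2011) used it for two-sample testing, and Li, Kim and Wei (2020) used it for the global null in regression. Liu, Zhao and Huang (2023) test (1.2) by compressing $X_{S^c}$ to $k$ columns and computing the partial F-statistic. Their theory concerns a fixed $S$. In both of their data examples, however, $S$ is the support of a lasso fitted to the same observations. We ask when that procedure is valid, and how badly it can fail otherwise.

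Several approaches to the second difficulty are available. Berk et al. (2013) protect against all selection rules simultaneously. Lee et al. (2016), Fithian et al. (2015), Loftus and Taylor (2015), and Tian, Loftus and Taylor (2018) condition on the selection event under normal errors. The last two papers treat F-statistics, using truncated or simulated reference distributions. Shah and Bühlmann (2018) calibrate residual-based tests by a bootstrap. Methods based on debiasing, including the goodness-of-fit tests of Janková et al. (2020), work under sparsity conditions of order $s\log p=o(\sqrt n)$.

The closest work on unadjusted inference is that of Zhao, Witten and Shojaie (2021), who justify it when the lasso selects a deterministic set with probability tending to one. When the selected set is random, Fan, Guo and Hao (2012) showed that spurious variables can substantially bias the residual variance. These results do not determine the size of the unadjusted random projection test.

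In this paper, we find its worst-case asymptotic size, including the constant, for Gaussian covariates and the convex selection rules defined in Section 2. The selected set need not stabilize, and we impose no restricted eigenvalue, irrepresentability, or minimum signal condition. Write $\ell=s\log(ep/s)$, and let $r$ bound the conditional effective rank of the omitted covariates from below. In the regime stated in the abstract, uniform validity holds exactly when $\ell=o(\sqrt n+r/\sqrt n)$. This goes beyond the usual $\sqrt n$ range whenever $r\gg n$. Randomization alone does not explain the gain: if $r\gg n$ and $\sqrt r\ll\ell\ll n$, a rule outside our class makes the test reject with probability tending to one, without seeing the projection.

Section 2 defines the test and the selection rules. Section 3 gives the conditional distribution of the statistic, the worst-case size, and the power. Section 4 treats general selection rules, Section 5 gives examples, and Section 6 concludes. All proofs are in the Supplementary Material below.

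## 2. Test Statistic and Selection Rules

Let $|S|<n-k$, and let $P_k$ be a $(p-|S|)\times k$ matrix of independent $N(0,1)$ entries, drawn independently of the data. Denote by $H_S$ and $H_{S,k}$ the orthogonal projections onto the column spaces of $X_S$ and $(X_S,X_{S^c}P_k)$. The statistic is

$$T(S)=\frac{y^\top(H_{S,k}-H_S)y/k}{y^\top(I-H_{S,k})y/(n-|S|-k)}. \tag{2.1}$$

Given a selection rule $\hat S=\hat S(y,X)$, the *unadjusted test* rejects when $T(\hat S)$ exceeds the upper $\alpha$-quantile of $F_{k,n-|\hat S|-k}$. We call $S$ *null* if $\beta_{S^c}=0$.

**Assumption 1.** *The rows of $X$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. The vector $\epsilon$ is independent of $X$, and $P(\epsilon=0)=0$.*

The errors may be dependent and need not have moments. An intercept and a covariate mean can be removed by passing to an orthonormal basis of $\mathbf 1^\perp$. In that case $n$ is the sample size minus one, and Assumption 1 refers to the transformed data. For a fixed null $S$, Assumption 1 makes the F reference distribution exact; see Xia et al. (2026) for a recent account.

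**Assumption 2.** *(Convex selection.) For each $S$ with $|S|<n-k$, there is a convex set $C_S$, possibly empty and depending measurably on $(y,X_S)$, such that almost surely*

$$\hat S=S\iff X_{S^c}^\top(y,X_S)\in C_S.$$

For example, take the support of the lasso, which minimizes $\|y-Xb\|^2/2+\lambda\|b\|_1$ for a nonrandom $\lambda>0$. The solution is almost surely unique (Tibshirani (2013)). Let $b^S$ be the lasso fitted to $X_S$ alone. By the Karush–Kuhn–Tucker (KKT) conditions, $\hat S=S$ if and only if $b^S$ has no zero coordinate and

$$\|X_{S^c}^\top(y-X_Sb^S)\|_\infty\le\lambda.$$

Hence Assumption 2 holds, and the same argument covers the elastic net. It also holds for screening by the $s$ largest values of $|x_j^\top y|$ and for $s$ steps of orthogonal matching pursuit, with ties broken by index. For these two rules, the selection event bounds the inner products of the omitted columns with vectors computed from $(y,X_S)$. In all four examples, $C_S$ is symmetric about zero and depends on $y$ only through $X_S^\top y$.

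## 3. Main Results

### 3.1. Conditional distribution

Fix $S$, and put $m=n-|S|$ and $d=p-|S|$. The conditional covariance of the omitted covariates and its effective rank are

$$\Sigma_S=\Sigma_{S^cS^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}\Sigma_{SS^c},\qquad r_S=\frac{\operatorname{tr}\Sigma_S}{\|\Sigma_S\|},$$

where $\|\cdot\|$ denotes the operator norm for matrices. If $S$ is null, or if $\epsilon\sim N(0,\sigma^2I)$, Gaussian regression gives

$$X_{S^c}=X_SB+y\gamma^\top+Z\Omega^{1/2}. \tag{3.1}$$

Here $B$, $\gamma$ and $\Omega\succ0$ are nonrandom, and $Z$ is a standard normal matrix independent of $(y,X_S)$. If $S$ is null, then $\gamma=0$ and $\Omega=\Sigma_S$. Define

$$R=\|(I-H_S)y\|,\quad u=\frac{(I-H_S)y}{R},\quad w=Z^\top u,\quad \delta=R\,\Omega^{-1/2}\gamma,$$

and let $L_S=-\log P(\hat S=S\mid y,X_S)$. Let $\Pi$ be the orthogonal projection onto the range of $\Omega^{1/2}P_k$.

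**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $|S|<n-k$, and either $S$ is null or $\epsilon\sim N(0,\sigma^2I)$. Conditionally on $(y,X_S)$ and $\hat S=S$,*

$$T(S)=\frac{\|\Pi(w+\delta)\|^2/k}{V/(m-k)},$$

*where $w$, $P_k$ and $V\sim\chi^2_{m-k}$ are independent. The density of $w$ with respect to $N(0,I_d)$ is log-concave and at most $e^{L_S}$.*

Thus, although selection biases the residual sum of squares, the denominator in this representation is exactly chi-squared. Only the law of $w$ changes. When the omitted covariates are independent of the selected ones, the direction of the change is known.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold. Let $S$ be null, with $|S|<n-k$, $P(\hat S=S)>0$, $\Sigma_{S^cS}=0$, and $C_S$ symmetric about zero. Then $P(\text{reject}\mid\hat S=S)\le\alpha$.*

### 3.2. Worst-case asymptotic size

We now allow an arbitrary covariance matrix. All quantities except $\alpha$ and $\rho$ may vary with $n$.

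**Assumption 3.** *$p\ge2n$, $k/n\to\rho\in(0,1)$, $s$ is an integer with $1\le s=o(n)$, and $1\le r\le p/2$.*

Put

$$\ell=s\log(ep/s),\qquad h=\min(1,k/r),\qquad c_n=\frac{h\ell}{\sqrt k}.$$

The worst-case size is

$$\alpha_n(s,r)=\sup P\big(\hat S\text{ is null},\ |\hat S|\le s,\ r_{\hat S}\ge r,\ \text{the test rejects}\big),$$

where the supremum is over all $\Sigma$, $\beta$, error laws, and selection rules satisfying Assumptions 1 and 2. Taking $r=1$ places no restriction on the effective rank. Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$-quantile.

**Theorem 2.** *Under Assumption 3,*

$$\alpha_n(s,r)-\Phi\big(-z_\alpha+\sqrt{2(1-\rho)}\,c_n\big)\to0.$$

*The same is true if the supremum is restricted to the lasso with a nonrandom penalty, $\beta=0$, and $\epsilon\sim N(0,I)$.*

The threshold and the best correction of the nominal level follow immediately.

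**Corollary 2.** *Under Assumption 3:*

*(i) $\alpha_n(s,r)\to\alpha$ if and only if $\ell=o(\sqrt n+r/\sqrt n)$.*

*(ii) If $c_n\to c<\infty$, the test with nominal level $\Phi(-z_\alpha-\sqrt{2(1-\rho)}\,c)$ has limiting worst-case size $\alpha$. Every larger fixed nominal level gives a limit above $\alpha$.*

Two lemmas explain the formula. The first describes the effect of convex selection on the numerator.

**Lemma 1.** *Let $w$ have a log-concave density $f\le e^L$ with respect to $N(0,I_d)$. Then $w$ can be realized as $z-D(z)$, where $z\sim N(0,I_d)$ and $D$ is 1-Lipschitz, with a symmetric Jacobian satisfying $0\preceq\nabla D\preceq I$ almost everywhere, and*

$$E\|D\|^2+E\|\nabla D\|_F^2\le2L. \tag{3.2}$$

*If $\Pi$ is a random orthogonal projection independent of $z$, with $E\Pi\preceq hI$, then*

$$\|\Pi w\|^2=\|\Pi z\|^2+\|\Pi D\|^2-2\operatorname{tr}(\Pi\nabla D)-2M,\qquad EM^2\le2hL. \tag{3.3}$$

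The contraction property is due to Caffarelli (2000). Inequality (3.2) comes from the transport proof of Talagrand's (1996) inequality; see Cordero-Erausquin (2002). Controlling selection bias by an entropy is also the idea of Russo and Zou (2020). What matters here is that the trace term in (3.3) has a sign, so that only $\|\Pi D\|^2$ can systematically inflate the numerator. The second lemma bounds the fraction of $\|D\|^2$ that survives the projection.

**Lemma 2.** *Let $\Omega\succ0$ be $d\times d$, with $d\ge k$ and $\operatorname{tr}\Omega/\|\Omega\|\ge r$. Let $\Pi$ project onto the range of $\Omega^{1/2}P_k$. Then $E\Pi\preceq hI$. Moreover, for each $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, such that every unit vector $v$ satisfies*

$$P\{v^\top\Pi v>(1+\eta)h\}\le C_\eta/k.$$

There are at most $e^\ell$ models of size at most $s$, so $L_{\hat S}$ is rarely much larger than $\ell$. The numerator therefore gains at most about $2h\ell$, compared with a standard deviation of order $\sqrt k$.

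The least favorable design has $s$ groups of nearly identical covariates. The lasso keeps one member of each group, chosen by its idiosyncratic noise. After adjustment for that member, its noise is shared by every omitted member of the group. It becomes a leading direction of $\Sigma_{\hat S}$, and such directions are the ones that a random projection retains best.

### 3.3. Asymptotic power function

Control of the size leaves open the possibility that selection makes the test conservative and removes its power. We exclude this under an additional assumption.

**Assumption 4.** *$\epsilon\sim N(0,\sigma^2I)$, and each $C_S$ is a function of $(X_S,X_S^\top y)$.*

Define the omitted signal and the part retained by the projection as

$$\theta_S^2=\frac{\beta_{S^c}^\top\Sigma_S\beta_{S^c}}{\sigma^2},\qquad \Delta_S^2=\frac{\beta_{S^c}^\top\Sigma_SP_k(P_k^\top\Sigma_SP_k)^{-1}P_k^\top\Sigma_S\beta_{S^c}}{\sigma^2}.$$

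**Theorem 3.** *Suppose Assumptions 1–4 hold. Suppose that $|\hat S|\le s$, $r_{\hat S}\ge r$ and $\theta_{\hat S}\le\theta$ with probability tending to one, where $\theta=\theta_n$ is nonrandom. If $c_n\to0$, $\ell=o(n)$, and $h^2\ell\theta^2\to0$, then*

$$P(\text{reject})-E\,\Phi\left(-z_\alpha+\sqrt{\frac{n(1-\rho)}{2\rho}}\;\frac{\Delta_{\hat S}^2}{1+\theta_{\hat S}^2-\Delta_{\hat S}^2}\right)\to0.$$

*In particular, if $\theta=0$, the rejection probability tends to $\alpha$.*

This is the formula in Theorem 4 of Liu, Zhao and Huang (2023), for a nuisance block of size $o(n)$, evaluated at the selected model. The condition $h^2\ell\theta^2\to0$ follows from $c_n\to0$ on the local scale $\sqrt n\,h\theta^2=O(1)$. The proof bounds the trace term in (3.3) through an exact identity, (S.7) below. It relates the amount by which selection shortens $w$ to the amount by which it shortens the residual.

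## 4. General Selection Rules

The projection is drawn after the model is selected. One might expect this fresh randomness to give the range in Corollary 2 for every selection rule. It does not.

**Theorem 4.** *Suppose Assumption 3 holds, $r/n\to\infty$, $\ell=o(n)$, and $\ell/\sqrt r\to\infty$. There exist diagonal matrices $\Sigma$ and rules $\hat S(y,X)$, with $|\hat S|=s$ and $r_{\hat S}\ge r$, such that under Assumption 1 with $\beta=0$ and $\epsilon\sim N(0,I)$, the unadjusted test rejects with probability tending to one.*

Consequently, when $\sqrt r\ll\ell\ll\min(n,r/\sqrt n)$, the test is asymptotically valid for every convex rule, while a general rule can defeat it even with independent covariates. The rule in the proof uses the Gram matrix of the omitted columns, which Assumption 2 excludes.

## 5. Illustrative Examples

**Example 1.** Suppose the condition number of $\Sigma$ is bounded. The eigenvalues of $\Sigma_S$ lie between the extreme eigenvalues of $\Sigma$, so we may take $r\asymp p$. Under Assumptions 1–3, the test is asymptotically valid whenever $\ell=o(p/\sqrt n)$.

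For instance, let $\Sigma=I$, $p\asymp n^{1.4}$, and $s\asymp n^{0.8}$. Use marginal screening, with normal errors. Let the $|\beta_j|$ be equal, with $\|\beta\|^2/\sigma^2\asymp n^{-0.1}$. The conditions of Theorem 3 hold, and $\Delta_{\hat S}^2=\{1+o_P(1)\}(k/p)\|\beta\|^2/\sigma^2$ is of order $n^{-1/2}$. The test thus has nontrivial power after selecting far more than $\sqrt n$ variables.

**Example 2.** The second data set of Liu, Zhao and Huang (2023) has 114 observations, $p=20{,}591$, and three selected genes. With $k=56$ and no information on the effective rank, $c_n\approx3.9$. Even a very small model can therefore lie far from the regime $c_n\to0$. Their test did not reject, so this calculation does not suggest a false discovery in their analysis.

## 6. Conclusion

For Gaussian covariates and convex selection rules, the single quantity $c_n$ determines the worst-case asymptotic cost of testing a selected model by random projection. When $c_n\to0$, the test needs neither sample splitting nor conditional sampling, and it retains its usual power formula under the conditions of Theorem 3.

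The results do not cover non-Gaussian designs, cross-validated penalties, or selection after rescaling columns by their sample norms. The least favorable covariance matrices are nearly singular and have unequal variances. For well-conditioned designs, we have proved that the threshold is sufficient, but not that it is necessary.

## Supplementary Material

Throughout, $C$ denotes an absolute constant. Assumption 3 implies $\ell\to\infty$ and $s=o(\ell)$.

### S1. Preliminary facts

**(a) Hotelling's representation.** Let $(u,Q)$ be an $m\times m$ orthogonal matrix, and let $Y$ be $m\times k$ with $k<m$. Put $a=Y^\top u$ and $W=Y^\top QQ^\top Y$, assumed invertible. By the Sherman–Morrison formula, the ratio of explained to residual sum of squares in the regression of $u$ on $Y$ is $a^\top W^{-1}a$. If $W$ is standard Wishart with $m-1$ degrees of freedom and is independent of $a\neq0$, then

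$$a^\top W^{-1}a=\|a\|^2/V,\qquad V\sim\chi^2_{m-k}\text{ independent of }a \tag{S.1}$$

(Muirhead (1982, Theorem 3.2.12)).

**(b) The selection probability.** There are at most $e^\ell$ sets with $|S|\le s$. Hence, for $x\ge0$,

$$P(|\hat S|\le s,\ L_{\hat S}>\ell+x)=\sum_{|S|\le s}E\big[e^{-L_S};L_S>\ell+x\big]\le e^{-x}. \tag{S.2}$$

In particular, $E[L_{\hat S};|\hat S|\le s]\le\ell+1$.

**(c) Shifts of the numerator.** Let $n-s\le m\le n$ and $a_n\ge0$. Let $\chi\sim\chi_k^2$ and $V\sim\chi^2_{m-k}$ be independent. If $N_n=\chi+a_n+o_P(\sqrt k+a_n)$, the probability that $(N_n/k)/\{V/(m-k)\}$ exceeds the upper $\alpha$-quantile of $F_{k,m-k}$ is

$$\Phi\Big(-z_\alpha+a_n\sqrt{(1-\rho)/(2k)}\Big)+o(1). \tag{S.3}$$

Along subsequences where $a_n/\sqrt k$ has a finite limit, this is the central limit theorem. Where it diverges, both sides tend to one. The approximation is therefore uniform in $(a_n,m)$. It remains valid, with an expectation on $\Phi$, if $(a_n,m)$ is random and $(\chi,V)$ has the stated law given $(a_n,m)$. One-sided bounds on $N_n$ give one-sided versions.

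**(d) Singular values.** The singular values of an $N\times k$ standard normal matrix, $N\ge k$, lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)).

### S2. Proofs of Theorem 1 and Corollary 1

We have $R>0$ almost surely. For null $S$, this holds because the range of $X_S$ is a uniformly distributed proper subspace independent of $\epsilon\ne0$. For normal errors it is immediate.

Condition on $(y,X_S)$, and choose an orthogonal matrix $(Q_0,u,Q_1)$ such that $Q_0$ spans the range of $X_S$. Then $Z_0=Q_0^\top Z$, $w=Z^\top u$, and $Z_1=Q_1^\top Z$ are independent and standard normal. By (3.1), $X_{S^c}^\top(y,X_S)$ is an affine function of $(Z_0,w)$. The selection event is therefore $\{(Z_0,w)\in K\}$ for a convex set $K$.

Conditioning on this event leaves $Z_1$ and $P_k$ standard normal and independent of each other and of $w$. The relative density of $w$ becomes

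$$f(x)=e^{L_S}P\{(Z_0,x)\in K\}\le e^{L_S}.$$

It is log-concave because marginals of log-concave functions are log-concave (Prékopa (1973)).

In the basis $(u,Q_1)$, the matrix $(I-H_S)X_{S^c}P_k$ has first row $(w+\delta)^\top\Omega^{1/2}P_k$ and remaining rows $Z_1\Omega^{1/2}P_k$. Its column space is unchanged if $\Omega^{1/2}P_k$ is replaced by an orthonormal basis $O$ of its range. Given $(w,P_k)$, apply (S.1) with $a=O^\top(w+\delta)$ and $W=O^\top Z_1^\top Z_1O$. This proves Theorem 1.

In Corollary 1, $B=0$ and $\gamma=0$, so $K$ is symmetric. For fixed $\Pi$, the set $\{\|\Pi w\|^2\le t\}$ is also symmetric and convex. Royen's (2014) inequality states that two symmetric convex sets are nonnegatively correlated under a centered Gaussian law. Hence $\|\Pi w\|^2$, given selection, is stochastically no larger than $\chi_k^2$. Since $V$ is independent, the corollary follows. ∎

### S3. Proof of Lemma 1

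Let $z\mapsto z-D(z)$ be the Brenier map from $N(0,I_d)$ to the law of $w$. It is the gradient of a convex function. Caffarelli's contraction theorem states that it is 1-Lipschitz when $f$ is log-concave; see Fathi, Gozlan and Prod'homme (2020) for a version in which $f$ may vanish. Thus $\nabla D$ is symmetric and $0\preceq\nabla D\preceq I$ almost everywhere.

The change-of-variables equation holds almost everywhere (McCann (1997)), and gives

$$\log f(z-D)=\tfrac12\|D\|^2-z^\top D-\log\det(I-\nabla D).$$

Apply $-\log(1-x)\ge x+x^2/2$ to the eigenvalues of $\nabla D$, and take expectations. Stein's identity $Ez^\top D=E\operatorname{tr}\nabla D$ and the bound $f\le e^L$ yield (3.2).

Expanding $\|\Pi(z-D)\|^2$ gives the identity in (3.3), with $M=z^\top\Pi D-\operatorname{tr}(\Pi\nabla D)$. For a Lipschitz map $G$, the second-order Stein formula (Bellec and Zhang (2021)) states that

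$$E(z^\top G-\operatorname{div}G)^2=E\|G\|^2+E\operatorname{tr}\{(\nabla G)^2\}.$$

Apply it to $G=\Pi D$ given $\Pi$. Since $\operatorname{tr}\{(\Pi\nabla D)^2\}\le\operatorname{tr}(\nabla D\,\Pi\,\nabla D)$, averaging over $\Pi$ gives

$$EM^2\le h\big(E\|D\|^2+E\|\nabla D\|_F^2\big)\le2hL.\qquad∎$$

### S4. Proof of Lemma 2

We may take $\Omega=\operatorname{diag}(\kappa_1,\dots,\kappa_d)$, with $1=\kappa_1\ge\kappa_j$ for all $j$. By sign symmetry, $E\Pi$ is diagonal. Let $g_j^\top$ be the rows of $P_k$, and put

$$W=\sum_j\kappa_jg_jg_j^\top,\qquad a_j=E\,g_j^\top W^{-1}g_j.$$

Then $E\Pi_{jj}=\kappa_ja_j$ and $\sum_j\kappa_ja_j=k$.

Let $W'$ be obtained from $W$ by exchanging $\kappa_1$ and $\kappa_j$. Positive definite matrices satisfy $\operatorname{tr}\{(W-W')(W^{-1}-W'^{-1})\}\le0$. Taking expectations and using exchangeability gives $2(\kappa_1-\kappa_j)(a_1-a_j)\le0$. If $\kappa_1=\kappa_j$, then $a_1=a_j$ by symmetry. Thus $a_1\le a_j$ for all $j$, and $E\Pi_{11}=a_1\le k/r$. Also,

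$$\Pi_{jj}=\max_{x\ne0}\frac{\kappa_j(g_j^\top x)^2}{\sum_i\kappa_i(g_i^\top x)^2}$$

cannot decrease under the exchange, so $E\Pi_{jj}\le E\Pi_{11}$. Together with $\Pi\preceq I$, this proves $E\Pi\preceq hI$.

The tail bound is trivial if $r\le(1+\eta)k$. Otherwise, let $\Pi'$ be the projection obtained by deleting one column of $P_k$. Then

$$v^\top(\Pi-\Pi')v=(v^\top\zeta)^2/\|\zeta\|^2\le1,$$

where, given $\Pi'$, the vector $\zeta$ is centered normal with covariance $(I-\Pi')\Omega(I-\Pi')$. This covariance has norm at most one and trace $t\ge r-k$. The lower-tail bound of Laurent and Massart (2000, Lemma 1) gives $P(\|\zeta\|^2<t/2\mid\Pi')\le e^{-t/16}$. The conditional second moment of the increment is therefore at most

$$12/t^2+e^{-t/16}\le C/(r-k)^2.$$

By the Efron–Stein inequality, $\operatorname{Var}(v^\top\Pi v)\le Ck/(r-k)^2$. Chebyshev's inequality, with $h=k/r$, completes the proof. ∎

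### S5. Proof of Theorem 2

**Upper bound.** It suffices to consider an arbitrary sequence of models and rules, along which $c_n\to c\in[0,\infty]$. The case $c=\infty$ is trivial, so assume $h\ell=O(\sqrt k)$.

Fix $\eta>0$. Condition on $\mathcal G=\sigma(\hat S,y,X_{\hat S})$, on the event that $\hat S$ is null, $|\hat S|\le s$, and $r_{\hat S}\ge r$. By (S.2), we may also assume $L_{\hat S}\le(1+\eta)\ell$, at a cost of $e^{-\eta\ell}\to0$. The following estimates are uniform on this event.

Apply Theorem 1 and Lemma 1, with $\delta=0$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|D\|\le1$. By (3.2), $\|D\|^2\le2(1+\eta)^2\ell$ with conditional probability tending to one. Since $D$ and $\Pi$ are independent, Lemma 2 then gives $\|\Pi D\|^2\le2(1+\eta)^3h\ell$ with conditional probability tending to one. The trace in (3.3) is nonnegative, and $M=o_P(\sqrt k)$. Hence

$$\|\Pi w\|^2\le\|\Pi z\|^2+2(1+\eta)^3h\ell+o_P(\sqrt k),\qquad\|\Pi z\|^2\sim\chi_k^2.$$

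Use (S.3) and let $\eta\to0$.

**Lower bound.** Replacing $r$ by $\max(r,k)$ leaves $h$ unchanged and cannot increase the supremum, so assume $r\ge k$. Put

$$q=\lfloor(p-r)/s\rfloor,\qquad p_0=p-sq,\qquad N=p_0+s. \tag{S.4}$$

Then $r\le p_0<r+s$, $q\to\infty$, $s\log q\sim\ell$, and $k/N\sim h$.

*Step 1: the design and the selected set.* Let $y$, the $n\times s$ matrix $\Psi=(\psi_g)$, and the $n\times p$ matrix $\Xi$ be independent and standard normal. Label the columns of $\Xi$ as $\xi_{gj}$, for $g\le s$ and $j\le q$, and $\xi_i$, for $i\le p_0$. For $\tau>0$, let $X$ have columns

$$x_{gj}=\psi_g+\tau\xi_{gj},\qquad x_i=\tau\sqrt q\,\xi_i.$$

Assumption 1 holds with $\beta=0$. Run the lasso with $\lambda=\sqrt\tau$, and let $\tau\to0$ with $n$ fixed.

Let $u$ be the normalized residual from regressing $y$ on $\Psi$, and let $\varsigma\in\{\pm1\}^s$ contain the signs of the fitted coefficients. Let $j_g$ be the almost surely unique maximizer of $\varsigma_g\xi_{gj}^\top u$, and put $S_0=\{(g,j_g):g\le s\}$. The vector

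$$b=(X_{S_0}^\top X_{S_0})^{-1}(X_{S_0}^\top y-\lambda\varsigma)$$

converges to those fitted coefficients, so it has signs $\varsigma$ for small $\tau$. Its residual $\hat\epsilon=y-X_{S_0}b$ satisfies $X_{S_0}^\top\hat\epsilon=\lambda\varsigma$ and converges to a positive multiple of $u$. For $j\ne j_g$ and small $\tau$,

$$\varsigma_gx_{gj}^\top\hat\epsilon=\lambda+\tau\varsigma_g(\xi_{gj}-\xi_{gj_g})^\top\hat\epsilon\in(-\lambda,\lambda),$$

and $|x_i^\top\hat\epsilon|=O(\tau)<\lambda$. The KKT conditions hold. Thus, almost surely, $\hat S=S_0$ for all sufficiently small $\tau$ along any fixed sequence tending to zero.

*Step 2: the limiting statistic.* Let $A$ be the $p\times(p-s)$ matrix with columns $e_{gj}-e_{gj_g}$, for $j\ne j_g$, and $\sqrt q\,e_i$, where the $e$'s are coordinate vectors. Modulo the range of $X_{S_0}$, we have $X_{S_0^c}=\tau\Xi A$. Hence $T(\hat S)\to T_0$ almost surely, where $T_0$ is the F-statistic for adding $\Xi AP_k$ to $\Psi$. For each value of $S_0$, we also have $\tau^{-2}\Sigma_{S_0}\to A^\top A$.

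Each group block of $AA^\top$ is the Laplacian of a star with $q$ vertices. The nonzero eigenvalues of $AA^\top$ are therefore $q$, with multiplicity $N$, and $1$, with multiplicity $s(q-2)$. Its effective rank exceeds $r$. By Fatou's lemma, the supremum in the theorem, even in its restricted form, is at least the probability that $T_0$ exceeds the critical value.

Now condition on $(y,\Psi,S_0)$. By relabeling within groups, and changing the signs of groups of columns of $\Xi$ together with the corresponding rows of $P_k$, we may assume $j_g=1$ and $\varsigma_g=1$. The selection constrains $\Xi$ only through $w=\Xi^\top u$. As in Section S2,

$$T_0=\frac{\|\Pi w\|^2/k}{V/(n-s-k)},$$

where $\Pi$ projects onto the range of $AP_k$, and $w$, $\Pi$ and $V\sim\chi^2_{n-s-k}$ are independent. The vector $w$ is $N(0,I_p)$ conditioned on the convex cone $\{w_{g1}\ge w_{gj}\text{ for all }g,j\}$, which has probability $q^{-s}$.

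*Step 3: the projection.* Let $\Gamma_1$ and $\Gamma_0$ project onto the eigenspaces of $AA^\top$ for the eigenvalues $q$ and $1$. We claim that any nonrandom unit vector $v$ in the range of $\Gamma_1$ satisfies

$$v^\top\Pi v\ge\{1-o_P(1)\}k/N. \tag{S.5}$$

In an eigenbasis, the nonzero rows of $AP_k$ form independent blocks $\sqrt q\,G_1$ and $G_0$, where $G_1$ and $G_0$ are standard normal with $N$ and $s(q-2)$ rows. Fix $\eta\in(0,1)$ and keep only the first $k'=\lfloor(1-\eta)k\rfloor$ columns. This cannot increase $v^\top\Pi v$. Put $x=(G_1^\top G_1)^{-1}G_1^\top v$ and $t=\|G_1x\|^2=v^\top G_1x$.

The variable $t$ is $\mathrm{Beta}\{k'/2,(N-k')/2\}$, so $t=\{1+o_P(1)\}k'/N$. By fact (d), $\|x\|^2=O_P(t/N)$. Hence $\|G_0x\|^2=O_P(sqt/N)=o_P(qt)$. Projecting $v$ onto the single vector $(\sqrt q\,G_1x,G_0x)$ gives

$$v^\top\Pi v\ge\frac{qt^2}{qt+\|G_0x\|^2}=\{1-o_P(1)\}k'/N.$$

Since $\eta$ is arbitrary, (S.5) follows.

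By rotational invariance, $E\Pi=h_1\Gamma_1+h_0\Gamma_0$, where $h_1N+h_0s(q-2)=k$. Thus $h_1\le k/N\le h$, and (S.5) gives $h_1N=\{1-o(1)\}k$. Since $s(q-2)\asymp p$, we obtain $h_0=o(k/p)=o(h)$.

*Step 4: the shift.* Apply Lemma 1 to the first $sq$ coordinates of $w$, with $L=s\log q$, and extend $D$ by zero on the remaining coordinates. The proof of (3.3) applies unchanged to this extension.

Let $m_q\sim\sqrt{2\log q}$ be the expected maximum of $q$ independent standard normal variables. By symmetry, each group block of $\mu=Ew$ equals

$$m_q\Big(1,-\frac1{q-1},\dots,-\frac1{q-1}\Big),$$

and the other coordinates vanish. Hence $\mu$ lies in the range of $\Gamma_1$, and $\|\mu\|^2\sim2\ell$. Since $ED=-\mu$, inequality (3.2) gives $E\|D+\mu\|^2\le2L-\|\mu\|^2=o(\ell)$. By (S.5),

$$\|\Pi D\|\ge\|\Pi\mu\|-\|\Pi(D+\mu)\|\ge\{1-o_P(1)\}\sqrt{2h\ell}.$$

Conditioning on a cone preserves the law of the Gaussian radius, so $E\|w\|^2=p$. Therefore

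$$E\operatorname{tr}\nabla D=Ez^\top D=\tfrac12E\|D\|^2\le L.$$

The restriction of $\Gamma_1$ to the first $sq$ coordinates has rank $s$, so $\operatorname{tr}(\Gamma_1\nabla D)\le s$. It follows that

$$E\operatorname{tr}(\Pi\nabla D)\le hs+h_0L=o(h\ell).$$

Finally, $M=O_P(\sqrt{h\ell})=o_P(\sqrt k+h\ell)$. Substituting in (3.3) yields

$$\|\Pi w\|^2\ge\|\Pi z\|^2+2h\ell-o_P(\sqrt k+h\ell).$$

The lower bound follows from (S.3). ∎

### S6. Proof of Theorem 3

Take $\sigma=1$ without loss of generality. Let $\mathcal S$ be the family of sets with $|S|\le s$, $r_S\ge r$, and $\theta_S\le\theta$, and let $\mathcal E=\{\hat S\in\mathcal S\}$. For $S\in\mathcal S$, put $\omega^2=1+\theta_S^2$ and $b=\Omega^{-1/2}\gamma$. In (3.1),

$$\gamma=\Sigma_S\beta_{S^c}/\omega^2,\qquad\Omega=\Sigma_S-\omega^2\gamma\gamma^\top.$$

The Sherman–Morrison formula gives

$$\omega^2\|b\|^2=\theta_S^2,\qquad\omega^2\|\Pi b\|^2=\frac{\Delta_S^2}{1+\theta_S^2-\Delta_S^2}. \tag{S.6}$$

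The matrix $\Sigma_S-\Omega$ has rank at most one and lies between $0$ and $\Sigma_S$. The effective rank of $\Omega$ is thus at least $\max(1,r-1)\ge r/2$, and $E\Pi\preceq2hI$.

*Step 1: an identity.* Fix $S\in\mathcal S$, without conditioning on selection. The vector $\epsilon_S=y-E(y\mid X_S)$ is $N(0,\omega^2I)$ and is independent of $X_S$. Hence $R^2/\omega^2\sim\chi_m^2$ and $w\sim N(0,I_d)$ are independent of each other and of $(X_S,H_Sy,H_SZ)$. Moreover,

$$X_{S^c}^\top(I-H_S)y=\Omega^{1/2}U,\qquad U=Rw+R^2b.$$

By (3.1) and Assumption 4, the event $\{\hat S=S\}$ is determined by $U$ and $(X_S,H_Sy,H_SZ)$.

The joint density of $(R,U)$ is

$$g(R,U)\propto R^{m-1-d}\exp\Big\{-\frac{R^2}{2\omega^2}-\frac12\Big\|\frac UR-Rb\Big\|^2\Big\}.$$

With $w=U/R-Rb$ and $\delta=Rb$, differentiation at fixed $U$ gives

$$\partial_R(Rg)=\big(m-d-R^2/\omega^2+\|w\|^2+2w^\top\delta\big)g.$$

For $U\ne0$, the function $Rg$ vanishes as $R\to0$ and as $R\to\infty$. The expression in parentheses therefore has conditional mean zero given $U$. Consequently,

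$$E\big[d-\|w\|^2;\hat S=S\big]=E\big[m-R^2/\omega^2+2w^\top\delta;\hat S=S\big]. \tag{S.7}$$

*Step 2: summing the identity.* For at most $e^\ell$ chi-squared variables, each with at most $j$ degrees of freedom, the expected maximum absolute deviation from the mean is at most $C(\sqrt{j\ell}+\ell)$. This follows from the chi-squared tail bounds and a union bound. Since $\ell=o(n)$,

$$E\max_{S\in\mathcal S}\big|R^2/(n\omega^2)-1\big|\to0. \tag{S.8}$$

For a finer estimate, write

$$m-\frac{R^2}{\omega^2}=\big(n-\|\epsilon\|^2\big)+\Big(\|\epsilon\|^2-\frac{\|\epsilon_S\|^2}{\omega^2}\Big)+\Big(\frac{\|H_S\epsilon_S\|^2}{\omega^2}-|S|\Big).$$

The first term has mean zero and does not depend on $S$. Its expectation on $\mathcal E$ is at most $\sqrt{2nP(\mathcal E^c)}=o(\sqrt n)$. The coordinates of $\epsilon$ and $\epsilon_S/\omega$ form independent standard normal pairs with correlation $1/\omega$. The second term is therefore distributed as $\theta_S/\omega$ times the difference of two independent $\chi_n^2$ variables. The third term is a centered $\chi^2_{|S|}$ variable. The maximal inequality gives, with all quantities evaluated at $\hat S$,

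$$E[m-R^2/\omega^2;\mathcal E]\le C(\theta\sqrt{n\ell}+\ell)+o(\sqrt n).$$

Given $\mathcal G=\sigma(\hat S,y,X_{\hat S})$, write $w=z-D(z)$ as in Lemma 1. Then $\|E(w\mid\mathcal G)\|^2\le2L_{\hat S}$, and $\delta$ is $\mathcal G$-measurable. By (S.6) and (S.8), $E[\|\delta\|^2;\mathcal E]\le Cn\theta^2$ for large $n$. The Cauchy–Schwarz inequality and (S.2) give $E[w^\top\delta;\mathcal E]\le C\theta\sqrt{n\ell}$.

By Stein's identity,

$$2E(\operatorname{tr}\nabla D\mid\mathcal G)=E\big(d-\|w\|^2+\|D\|^2\mid\mathcal G\big).$$

Summing (S.7) over $\mathcal S$ and using (3.2) and (S.2), we obtain

$$0\le E[\operatorname{tr}(\Pi\nabla D);\mathcal E]\le Ch(\ell+\theta\sqrt{n\ell})+o(\sqrt n)=o(\sqrt k).$$

*Step 3: the numerator.* On $\mathcal E$, the preceding bound and Lemma 1 show that $\operatorname{tr}(\Pi\nabla D)$, $\|\Pi D\|^2$, and $M$ are all $o_P(\sqrt k)$. Also, $z^\top\Pi\delta=O_P(\|\Pi\delta\|)$ and $|D^\top\Pi\delta|\le\|\Pi D\|\|\Pi\delta\|$. Hence

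$$\|\Pi(w+\delta)\|^2=\|\Pi z\|^2+\|\Pi\delta\|^2+o_P\big(\sqrt k+\|\Pi\delta\|^2\big).$$

Given $(\mathcal G,P_k)$, the variables $\|\Pi z\|^2$ and $V$ are independent chi-squared variables. By (S.6) and (S.8),

$$\|\Pi\delta\|^2=\{1+o_P(1)\}\frac{n\Delta_{\hat S}^2}{1+\theta_{\hat S}^2-\Delta_{\hat S}^2}.$$

The result follows from (S.3). ∎

### S7. Proof of Theorem 4

*Step 1: the rule.* Define $q$ and $p_0$ by (S.4). Let $X$ consist of an $n\times p_0$ standard normal matrix $Z$ and columns $\tau\xi_{ij}$, for $i\le s$ and $j\le q$, where $0<\tau\le1$. Here $y$, $Z$ and the $\xi_{ij}$ are independent and standard normal. Put

$$u_0=\frac y{\|y\|},\quad w_0=Z^\top u_0,\quad g=(I-u_0u_0^\top)\frac{Zw_0}{\|w_0\|},\quad v_\pm=\frac{u_0\mp g/\|g\|}{\sqrt2}.$$

Given $(y,w_0)$, we have $g\sim N(0,I-u_0u_0^\top)$. From each of the $s$ groups, select the column with the largest inner product with $v_+$. Then $|\hat S|=s$ and $r_{\hat S}\ge p_0\ge r$.

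The projection $H=H_{\hat S}$ does not depend on $\tau$. As $\tau\to0$, the statistic converges almost surely to the F-statistic $T_0$ for adding $ZP$ to the selected columns, where $P$ is a $p_0\times k$ standard normal matrix. We may choose $\tau=\tau_n$ as small as needed, so it suffices to prove $\sqrt n(T_0-1)\to\infty$ in probability.

*Step 2: the residual.* The inner products of the selected $\xi_{ij}$ with $v_+$ have sum of squares $\{2+o_P(1)\}\ell$. Their components orthogonal to $v_+$ remain independent and standard normal. By (S.1), $v_+^\top Hv_+=\{2+o_P(1)\}\ell/n$. By rotational symmetry, $Ev_-^\top Hv_-\le s/(n-1)=o(\ell/n)$. Therefore

$$\pi:=u_0^\top Hu_0=O_P(\ell/n),\qquad\|Hg\|^2=O_P(\ell),$$

and

$$\frac{g^\top Hu_0}{\|g\|}=\frac{v_-^\top Hv_--v_+^\top Hv_+}2=-\{1+o_P(1)\}\frac\ell n.$$

The residual direction $u=(I-H)u_0/\sqrt{1-\pi}$ thus satisfies

$$g^\top u=\{1+o_P(1)\}\ell/\sqrt n. \tag{S.9}$$

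*Step 3: the numerator.* Choose an orthonormal basis $O=(o_1,\dots,o_k)$ of the range of $P$, with $o_1$ along the projection of $w_0$. Put $\chi=(o_1^\top w_0)^2\sim\chi_k^2$ and $\kappa=\chi/\|w_0\|^2=\{1+o_P(1)\}k/r$. Then

$$Zo_1=\sqrt\chi\,u_0+\sqrt\kappa\,g+\sqrt{1-\kappa}\,g_1,\qquad Zo_j=g_j\quad(j\ge2).$$

Given $y$, $w_0$, $g$, $P$ and all $\xi_{ij}$, the vectors $g_j$ are independent $N(0,I-u_0u_0^\top)$. Let $m=n-s$, and let $Q$ be an orthonormal basis of the orthogonal complement of the range of $(y,X_{\hat S})$. Under the same conditioning, the variables $u^\top g_j\sim N(0,\pi)$ and $Q^\top g_j\sim N(0,I_{m-1})$ are all independent.

For $a=O^\top Z^\top u$, we have $a_1=\sqrt{\chi(1-\pi)}+\sqrt\kappa\,g^\top u+O_P(1)$, while $\sum_{j\ge2}a_j^2$ is $\pi$ times a $\chi_{k-1}^2$ variable. By (S.9),

$$\frac{\|a\|^2}k\ge1+\{2+o_P(1)\}\frac\ell{\sqrt{rn}}-O_P(n^{-1/2}). \tag{S.10}$$

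*Step 4: the denominator.* Let $Y=Q^\top ZO$ and $W=Y^\top Y$. Since

$$\|Q^\top g\|^2=\|g\|^2-\|Hg\|^2-(g^\top u)^2=m-1+O_P(\sqrt n+\ell),$$

the first column of $Y$ has squared length $m-1+O_P(\sqrt n+\kappa\ell)$. Rescale this column so that its squared length is a new, independent $\chi^2_{m-1}$ variable. The scale factor is $1+O_P(n^{-1/2}+\ell/r)$.

The other columns are standard normal and independent of $a$ and the first column. The resulting Gram matrix $W'$ is therefore standard Wishart and independent of $a$. By fact (d), its condition number is $O_P(1)$, so

$$a^\top W^{-1}a=\{1+O_P(n^{-1/2}+\ell/r)\}\,a^\top W'^{-1}a.$$

By (S.1),

$$T_0=\{1+O_P(n^{-1/2}+\ell/r)\}\,\|a\|^2/k.$$

Both $n^{-1/2}$ and $\ell/r$ are $o(\ell/\sqrt{rn})$. Together with (S.10), this gives $\sqrt n(T_0-1)\ge\{2+o_P(1)\}\ell/\sqrt r\to\infty$. ∎
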